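# Truncated State Solves Can Accelerate Steepest Descent in Optimal Control: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pironneau and Polak solve optimal control problems by steepest descent while adjusting the mesh size $h$ and the number $N$ of relaxation sweeps per solve. They report a tenfold gain, which they ascribe to mesh refinement. We ask how large the gain can be for their two-point boundary value problem. We take a finest mesh $h$, a zero initial control, a fixed small relative accuracy in the cost, and the worst target.

With accurate solves, steepest descent needs $\Omega(h^{-4})$ steps under every coarse-to-fine mesh schedule, and any method confined to the span of exact gradients needs $\Omega(h^{-2/3})$. Suppose instead that $N$ starts at 1 and is doubled whenever progress stalls, with solves started from zero and adjoint sweeps taken in reverse order. Then steepest descent needs only polylogarithmically many steps, and $O(h^{-2})$ Gauss–Seidel sweeps in all. No choice of $N$ in these steps reduces the number of sweeps by more than a factor $O(\log(1/h))$.

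The upper bounds are uniform in a Tikhonov parameter and extend to fully distributed control in any dimension. In that setting, with Richardson's iteration as the solver, the number of steps is polylogarithmic in the accuracy as well.

## 1 Introduction

In [10], Pironneau and Polak extend the theory of consistent approximations [11] to problems whose discretized state equation is solved by $N$ iterations of a solver. Their analysis treats the truncation of the solver as an error, which is kept small by a condition $N\ge N^*(h)$. We show that truncation can also remove the ill-conditioning of the optimization problem, and that their choice of $N^*(h)$ forfeits this benefit.

Consider a discretized problem of the form

$$(\mathbf P_h)\qquad \min_v\ f(v):=\|KBv-u_d\|^2+\alpha\|v\|^2,\qquad K=C^{-1},\tag{1}$$

where $C$ is real symmetric positive definite, $B^TB=I$, $u_d\neq0$, $\alpha\ge0$, and the norms are Euclidean. We call $v$ an *$\varepsilon$-solution* if
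$$f(v)-\min f\le\varepsilon\|u_d\|^2=\varepsilon f(0).$$

A *sweep* is one step of the recursion $Qu^p=(Q-C)u^{p-1}+Bv$. Starting from $u^0=0$, $N$ sweeps produce $K_NBv$, where

$$G=I-Q^{-1}C,\qquad K_N=\sum_{i<N}G^iQ^{-1}=(I-G^N)K.\tag{2}$$

Let $f_N$ be (1) with $K_N$ in place of $K$. Let $A_N(v)$ be the result of one steepest descent step on $f_N$ with exact line search. Replacing $Q$ by $Q^T$ in (2) gives $K_N^T$, so $A_N(v)$ costs $3N$ sweeps and requires no storage of intermediate states. For Gauss–Seidel, this means that the adjoint sweeps run backwards, whereas [10] applies the same solver to both equations.

The first test problem of [10] is $-u''=vI_{(0,1)}$ on $(0,2)$, with $u(0)=u(2)=0$. Put $M=1/h$ and multiply the control by $h^2/2$. Its discretization [10, (44)], with the Gauss–Seidel solver, becomes

$$C=I-\tfrac12(S+S^T),\qquad Q=I-\tfrac12S,\qquad Bv=(v_1,\dots,v_M,0,\dots,0),\tag{3}$$

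with $\alpha=0$. Here $(Sx)_j=x_{j-1}$ on $\mathbb R^{2M-1}$, with the convention $x_0=x_{2M}=0$.

For this problem, with initial control zero and fixed $\varepsilon<1/128$, we prove the following bounds for the worst target. Steps and sweeps are counted on the finest mesh $h$. The lower bounds allow any amount of earlier work on coarser meshes.

| Method | Steps | Sweeps |
|---|---|---|
| Steepest descent with the rule [10, (54)] for $N^*(h)$ | $\Omega(h^{-4})$ | $\Omega(h^{-6})$ |
| Any method in the span of exact gradients | $\Omega(h^{-2/3})$ | |
| Steps $A_N$, with $N$ doubled as in Section 2 | $(\log(1/h))^{O(1)}$ | $O(h^{-2})$ |
| Steps $A_N$, with any sequence of $N$ | | $\Omega(h^{-2}/\log(1/h))$ |

For small $h$, the whole optimization thus costs less than one gradient at the precision [10, (54)]. It also takes fewer steps than the conjugate gradient method with exact gradients.

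The reason is that the Hessian of (1) is a smoothing operator, so steepest descent removes smooth errors quickly and oscillatory errors slowly. Refining the mesh creates oscillatory errors, which are the slow ones. In contrast, $f_1$ is well conditioned, and doubling $N$ changes the state by a smooth function, which can be corrected quickly.

Earlier analyses of adaptive precision aim to reproduce the convergence of an exact method at lower cost. Weissmann, Wilson and Zech [15] and Van Dessel and Glineur [13] optimize the sequence of accuracies. Paing and Jacot [8] use randomization to reach the cost of one accurate gradient when accuracy is sufficiently expensive. These analyses use the size of the gradient error, whereas the gain found here depends on its structure.

The closest algorithm known to us is that of Bhatia, Koehler and Thuerey [2]. They increase $N$ from 1 whenever progress stalls, and observe savings of 33–48% on Poisson inverse problems. Convergence for fixed $N$ with warm starts is studied in [3], and relaxation of the state equation by a penalty in [14]. We know of no earlier proof that truncation lowers the number of descent steps from polynomial to polylogarithmic. Preconditioners for the optimality system that are robust in $h$ and $\alpha$ are well known [9, 12]. We do not compete with them: our subject is what the choice of precision alone can achieve.

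## 2 A Master Algorithm Model

**Assumption 1.** For some $\mu\ge1$ and $\kappa\ge2$,
$$Q+Q^T-C\succeq I,\qquad \|Q\|\le\mu,\qquad \|K\|\le\kappa.$$

The letter $c$ denotes positive constants that depend only on $\mu$ and may change from line to line. We first collect the properties of the solver. The proof uses the contour integrals familiar from the theory of Ritt operators (see [6]).

**Lemma 1.** *Let Assumption 1 hold, let $N\ge1$, and put $\psi_N(\zeta)=N(1-\zeta)\zeta^N/(1-\zeta^N)$.*

*(a) Both $X=G^N$ and $X=\psi_N(G)$ satisfy $\|X\|\le c$, $\|CX\|\le c/N$ and $\|C^{1/2}X\|\le cN^{-1/2}$. Also $\|(I+G^N)^{-1}\|\le c$.*

*(b) $K_N^{-1}=C+R_N$, where $R_N=Q\psi_N(G)/N$. In particular $\|R_N\|\le c/N$.*

*(c) $\|K_N\|\le c\min(N,\kappa)$, and $\|G^N\|\le c_0e^{-N/(c_0\kappa)}$ for some $c_0=c_0(\mu)$.*

**Proof.** For a complex unit vector $x$, put $q=x^*Qx$, $\gamma=x^*Cx$ and $\xi=1-\gamma/q$. Let $W$ be the set of all such $\xi$. By assumption $2\operatorname{Re}q\ge1+\gamma$. Hence $\frac12\le|q|\le\mu$, $\|Q^{-1}\|\le2$, $\|C\|\le2\mu$, and
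$$1-|\xi|^2=\frac{\gamma(2\operatorname{Re}q-\gamma)}{|q|^2}\ge\frac{|1-\xi|}{\mu}>0.$$
It follows that $|1-\xi|\le2\mu(1-|\xi|)$. Since $x^*Q(\zeta-G)x=q(\zeta-\xi)$, the spectrum of $G$ lies in $W$, and

$$\|(\zeta-G)^{-1}\|\le2\mu/\operatorname{dist}(\zeta,W).\tag{4}$$

The compact convex set $\Sigma=\{\zeta:|1-\zeta|\le4\mu(1-|\zeta|)\}$ contains $W$ in its interior. The Lipschitz function $|1-\zeta|-2\mu(1-|\zeta|)$ is nonpositive on $W$ and equals $|1-\zeta|/2$ on $\partial\Sigma$. Hence the right side of (4) is at most $c/|1-\zeta|$ on $\partial\Sigma$.

Write $\tau=N|1-\zeta|$. We claim that $\|\phi(G)\|\le c$ for every rational function $\phi$ without poles in $\Sigma$ that satisfies, on $\Sigma$,

$$|\phi(1)|\le c,\qquad |\phi-\phi(1)|\le c\tau\ \text{ for }\tau\le1,\qquad|\phi|\le c/\tau\ \text{ for }\tau\ge1.\tag{5}$$

Indeed, $r(\zeta)=1/(1+N(1-\zeta))$ satisfies (5), and $\|r(G)\|\le2\mu$ by (4). Cauchy's formula gives
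$$\|(\phi-\phi(1)r)(G)\|\le cN\int_{\partial\Sigma}\min(1,\tau^{-2})\,|d\zeta|\le c.$$
The last bound holds because the part of a convex curve inside a disk is no longer than the circumference of that disk.

On $\Sigma$ we have $|\zeta|^N\le e^{-\tau/(4\mu)}$ and $\tau/(4\mu+\tau)\le|1-\zeta^N|\le\tau$. Moreover $\psi_N=\zeta^N/m$, where $m=N^{-1}\sum_{i<N}\zeta^i$ satisfies $|m-1|\le\tau$ and $|m|\ge1/(4\mu+\tau)$. Hence (5) holds for each of
$$\zeta^N,\qquad N(1-\zeta)\zeta^N,\qquad\psi_N,\qquad N(1-\zeta)\psi_N,\qquad\zeta^N/(1+\zeta^N).$$
Part (a) follows, since $C=Q(I-G)$ and $\|C^{1/2}X\|^2\le\|X\|\|CX\|$.

Part (b) follows from $K_N^{-1}=C(I-G^N)^{-1}$, and the bound on $K_N$ follows from (2). Finally, $\|G^N\|\le\kappa\|CG^N\|\le\frac12$ once $N\ge c\kappa$. Taking powers gives the last assertion. ◇

Next we turn to the descent step. Consider a cost $\|Tv-b\|^2$ with $T$ injective. Let $\hat v$ be its minimizer and put $H=T^TT$. For $0<\eta<1$, the *$\eta$-slow space* of $T$ is the span of the eigenvectors of $H$ with eigenvalues at most $\eta^2\|H\|$. Let $\Pi$ be the orthogonal projection onto this space, and put
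$$e(v)=\|T(v-\hat v)\|,\qquad s(v)=\|T\Pi(v-\hat v)\|.$$
Thus $e(v)^2$ is the excess of the cost over its minimum.

**Lemma 2.** *A steepest descent step $v\mapsto v^+$ with exact line search satisfies*
$$s(v^+)\le s(v),\qquad e(v)^2-e(v^+)^2\ge\eta^2\big(e(v)^2-s(v)^2\big),\qquad\|v^+-\hat v\|\le\|v-\hat v\|.$$

**Proof.** Let $g=H(v-\hat v)$, which we may assume is nonzero. Then $v^+=v-tg$ with $t=\|g\|^2/\langle Hg,g\rangle\ge1/\|H\|$. The Rayleigh quotient of $\Pi g$ does not exceed that of $g$, so
$$s(v^+)^2-s(v)^2=-2t\|\Pi g\|^2+t^2\langle H\Pi g,\Pi g\rangle\le0.$$
Next, $e(v)^2-e(v^+)^2=t\|g\|^2$, and $\|g\|^2\ge\eta^2\|H\|(e(v)^2-s(v)^2)$. Finally, the squared distance to $\hat v$ changes by $t(t\|g\|^2-2e(v)^2)\le0$. ◇

We apply Lemma 2 to $f_N(v)=\|T_Nv-b\|^2$, where $T_Nv=(K_NBv,\sqrt\alpha\,v)$ and $b=(u_d,0)$. Note that

$$K_{2N}=(I+G^N)K_N.\tag{6}$$

Our second assumption says that slow directions are hardly affected by a doubling of $N$. We verify it in Sections 3 and 4.

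**Assumption 2.** There is a continuous increasing function $\omega$, with $\omega(0+)=0$, such that for all $N\ge1$, all $\eta\in(0,\frac12]$, and all $w$ in the $\eta$-slow space of $T_{2N}$,

$$\operatorname{dist}(T_{2N}w,\operatorname{range}T_N)\le\omega(\eta)\|T_{2N}w\|,\tag{7}$$

$$\|(G^N)^TK_{2N}Bw\|\le\omega(\eta)\|T_{2N}w\|.\tag{8}$$

The following algorithm is Master Algorithm Model 2 of [10], with doubling of $N$ and different thresholds. As in cascadic multigrid [4], the cheap levels are solved more accurately than the expensive ones.

**Master Algorithm Model D:** Computes an $\varepsilon$-solution of $(\mathbf P_h)$.

**Parameters.** $\varepsilon\in(0,\frac12]$, and the least integer $J\ge1$ such that $c_0e^{-2^J/(c_0\kappa)}\le\varepsilon/46$. For $0\le j\le J$,
$$l_j=J+1-j,\qquad\delta_j=\frac{\sqrt\varepsilon}{12\,l_j^2},\qquad\eta_j=\max\Big\{\eta\le\frac1{4\mu}:\ \omega(\eta)\le\delta_j\Big\}.$$

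**Step 0.** Set $v=0$ and $j=0$.

**Step 1.** Set $N=2^j$ and compute $v^+=A_N(v)$.

**Step 2.** If $f_N(v^+)-f_N(v)\le-\eta_j^2\delta_j^2\|u_d\|^2$, replace $v$ by $v^+$ and go to Step 1.

**Step 3.** If $j=J$, return $v$. Else, increase $j$ by 1 and go to Step 1. ◇

**Theorem 1.** *Under Assumptions 1 and 2, Model D returns an $\varepsilon$-solution. At level $j$ it executes Step 1 at most $c\,\eta_j^{-2}l_j^2\log(1/\varepsilon)$ times.*

**Proof.** By homogeneity we may take $\|u_d\|=1$. At level $j$, define $e$ and $s$ using $T_{2^j}$ and $\eta_j$. Let $s_j$ be the value of $s$ on entry to this level, and $e_j$ the value of $e$ on exit. Every level ends, because $f_N\ge0$. We show by induction that

$$s_j+\delta_j\le4\sum_{i\le j}\delta_i,\qquad e_j\le s_j+\delta_j.\tag{9}$$

Note that $4\sum_{i\le j}\delta_i\le8l_j\delta_j\le\frac23\sqrt\varepsilon$.

The second inequality follows from Lemma 2: $s$ does not increase within a level, and $e^2-s^2<\delta_j^2$ when the test in Step 2 fails.

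For the first inequality, the singular values of $K_1B=Q^{-1}B$ lie in $[1/\mu,2]$. Hence the slow space at level 0 is trivial, and $s_0=0$. Now let $j\ge1$ and $N=2^{j-1}$, and let $v$ be the control on entry to level $j$. Let $P$ be the orthogonal projection onto the range of $T_N$. Then $\|T_Nv-Pb\|=e_{j-1}\le1$, so $\|T_Nv\|\le2$.

Take a unit vector $z=T_{2N}w$ with $w$ slow. By (6), (7) and (8),
$$\begin{aligned}\langle z,T_{2N}v-b\rangle&=\langle z,T_Nv-Pb\rangle-\langle(I-P)z,b\rangle+\langle K_{2N}Bw,G^NK_NBv\rangle\\&\le e_{j-1}+\delta_j+2\delta_j.\end{aligned}$$
The supremum of the left side over such $z$ is $s_j$ (and $s_j=0$ if there is no such $z$). This proves (9).

We now count the steps at level $j$. On entry $e\le c$, by (6) and the bound $\|T_Nv\|\le2$; at level 0 we have $e\le1$. By Lemma 2, an accepted step satisfies
$$e(v^+)^2-s_j^2\le(1-\eta_j^2)\big(e(v)^2-s_j^2\big).$$
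After $\lceil\eta_j^{-2}\log(c/\delta_j^2)\rceil$ accepted steps we therefore have $e^2\le s_j^2+\delta_j^2\le64l_j^2\delta_j^2$. Each further accepted step reduces $e^2$ by at least $\eta_j^2\delta_j^2$, so at most $64l_j^2\eta_j^{-2}$ of them remain. This gives the stated count.

It remains to compare $f$ with $f_N$ for $N=2^J$. Put $\theta=\|G^N\|\le\varepsilon/46$. For every $v$,
$$\big|f_N(v)^{1/2}-f(v)^{1/2}\big|\le\theta\|KBv\|.$$
The minimizer of $f$ has $f\le1$ and $\|KBv\|\le1$, so $\min f_N\le\min f+3\theta$. The returned $v$ has $f_N(v)\le2$ and $\|KBv\|\le2\|K_NBv\|\le4$, so $f(v)\le f_N(v)+20\theta$. Hence
$$f(v)-\min f\le e_J^2+23\theta\le\tfrac49\varepsilon+\tfrac12\varepsilon<\varepsilon.\qquad◇$$

**Remark 1.** Suppose that $\eta_j^{-2}\le cE\,l_j^{\,p}$ for some $E$ and a fixed $p$. We have $2^J\le c\kappa\log(1/\varepsilon)$ and $\sum_l2^{-l}l^{p+2}<\infty$. Hence Model D uses at most

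$$cE\log(1/\varepsilon)\log^{p+3}(\kappa/\varepsilon)\ \text{ steps}\qquad\text{and}\qquad c\,\kappa E\log^2(1/\varepsilon)\ \text{ sweeps}.\tag{10}$$

◇

## 3 A Fully Distributed Control Problem

In this section $B=I$. For Gauss–Seidel in any ordering, $Q+Q^T-C$ is the diagonal of $C$. Assumption 1 therefore holds if the diagonal entries of $C$ are at least 1 and its absolute row sums are at most $\mu$. After scaling, this covers the standard difference schemes for uniformly elliptic Dirichlet problems in any dimension, with $\kappa=O(h^{-2})$. The coefficients need not be smooth.

### 3.1 Verification of the Hypotheses

We begin with estimates that hold for any $B$. Let $w\ne0$ be $\eta$-slow for $T_{2N}$, scaled so that $y=K_{2N}Bw$ has norm 1. Then $\|T_{2N}w\|\ge1$. Put
$$\nu=\min(N,\kappa),\qquad\bar\sigma=\|K_{2N}B\|\le c\nu,\qquad p=K_{2N}^Ty,\qquad R=R_{2N}.$$
The singular values $\sigma$ of $K_{2N}B$ that belong to the slow space satisfy $\sigma^2+\alpha\le\eta^2(\bar\sigma^2+\alpha)$. Thus $\sigma\le\eta\bar\sigma$ and $\sqrt\alpha\le2\eta\bar\sigma$. Together with Lemma 1, this gives

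$$\|B^Tp\|\le c\eta\nu,\qquad\sqrt\alpha\le c\eta\nu,\qquad y=Cp+R^Tp,\qquad\|Cp\|\le c.\tag{11}$$

Also, by (6),

$$\|T_{2N}w-T_Nw\|=\|(I+G^N)^{-1}G^Ny\|\le c\|G^Ny\|.\tag{12}$$

**Lemma 3.** *Let Assumption 1 hold and let $B=I$. Then Assumption 2 holds with $\omega(\eta)=c\eta$. For Richardson's iteration, $Q=\mu I\succeq C$, it holds with $\omega(\eta)=ce^{-1/(2\eta)}$.*

**Proof.** By (11) we have $\|p\|\le c\eta N$. Hence $(G^N)^Ty=(CG^N)^Tp+(RG^N)^Tp$ has norm at most $c\eta$, which is (8). For $\tilde w=K_N^{-1}y$, the vector
$$T_N\tilde w-T_{2N}w=\big(0,\sqrt\alpha\,(R_N-R_{2N})y\big)$$
also has norm at most $c\eta$, which gives (7).

Now let $Q=\mu I\succeq C$, so that all the matrices are functions of $C$. For an eigenvalue $a$ of $C$, put $x=2Na/\mu$. The corresponding eigenvalue of $K_{2N}$ is at least
$$\frac{2N}{\mu}\cdot\frac{1-e^{-x}}x\ge\frac{\bar\sigma}{1+x}.$$
On the slow space, therefore, $x\ge1/\eta-1$, and so $(1-a/\mu)^N\le e^{-x/2}\le2e^{-1/(2\eta)}$. Since $G$ is symmetric, this gives (8), and (7) follows from (12). ◇

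### 3.2 The Resulting Bounds

**Corollary 1.** *Let Assumption 1 hold and let $B=I$. For every $\alpha\ge0$ and every $u_d$, Model D computes an $\varepsilon$-solution within the bounds (10), with $E=1/\varepsilon$ and $p=4$. For Richardson's iteration one can take $E=\log^2(1/\varepsilon)$ and $p=1$, so that at most $c\log^7(\kappa/\varepsilon)$ steps are needed.*

**Proof.** Lemma 3 gives $\eta_j^{-2}\le c\,l_j^4/\varepsilon$ in the first case. In the second, it gives $\eta_j^{-2}\le c\log^2(l_j/\varepsilon)\le c\,l_j\log^2(1/\varepsilon)$. ◇

## 4 The Two-Point Boundary Value Control Problem

We return to (3), with $M\ge4$ a power of 2. Assumption 1 holds with $\mu=\frac32$ and $\kappa=M^2$, so all constants $c$ in this section are absolute.

### 4.1 Verification of the Hypotheses

Here (11) makes the adjoint state $p$ small only on the controlled half of the interval. We have to carry this information across the midpoint.

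**Lemma 4.** *For (3) and every $\alpha\ge0$, Assumption 2 holds with $\omega(\eta)=c\eta^{1/4}$.*

**Proof.** *(i) Two further estimates for the solver.* We have $\|C^{1/2}x\|^2=\frac12\sum_{j=1}^{2M}\Delta_j^2$, where $\Delta_j=x_j-x_{j-1}$. The differences of $S^Tx$ are $\Delta_1+\Delta_2,\Delta_3,\dots,\Delta_{2M},0$. Hence $\|C^{1/2}Q^Tx\|\le2\|C^{1/2}x\|$.

Put $\tilde G=I-Q^{-T}C$. Then $(G^N)^T=Q^T\tilde G^NQ^{-T}$ and $R^T=Q^T\psi_{2N}(\tilde G)/(2N)$. Lemma 1, applied with $Q^T$ in place of $Q$, gives

$$\|G^NC^{1/2}\|\le cN^{-1/2},\qquad\|C^{1/2}R^T\|\le cN^{-3/2}.\tag{13}$$

*(ii) The adjoint state at the midpoint.* We keep the notation of (11), and put $\theta=\eta^{1/4}$, $\ell=\sqrt\nu\in[1,M]$ and $\tau=\theta^2\ell$. The sequence $p_0,\dots,p_M$ has norm at most $c\tau^2$, and its second differences have norm at most $c$. It follows that

$$|p_M|\le c\tau^{3/2},\qquad|p_M-p_{M-1}|\le c\tau^{1/2},\qquad\sum_{j=1}^M(p_j-p_{j-1})^2\le c\tau^2.\tag{14}$$

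For $\tau\le1$ this is immediate. For $\tau>1$, divide $[0,M]$ into intervals with integer endpoints and lengths between $\lceil\tau\rceil$ and $2\lceil\tau\rceil$. On one such interval, let $A$ and $D$ be the norms of $p$ and of its second differences. Then $p$ differs from its affine interpolant by at most $c\tau^{3/2}D$, and their slopes differ by at most $c\tau^{1/2}D$. The interpolant thus has norm at most $c(A+\tau^2D)$. Consequently, on this interval,
$$|p_j|\le c\tau^{-1/2}(A+\tau^2D),\qquad|p_j-p_{j-1}|\le c\tau^{-3/2}(A+\tau^2D).$$
The last interval gives the first two bounds in (14). Squaring and summing over the intervals gives the third.

*(iii) An extension.* Fix a smooth function $\chi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Define $\rho_j=p_j$ for $j\le M$, and
$$\rho_j=\big(p_M+(p_M-p_{M-1})(j-M)\big)\,\chi\big((j-M)/\ell\big)\qquad\text{for }j\ge M-1.$$
The two definitions agree at $M-1$ and $M$, and $\rho_{2M}=0$. By (14), for $k=0,1,2$ the $k$-th differences of the second expression are at most $c\theta\ell^{3/2-k}$ in absolute value, and at most $c\ell$ of them are nonzero. Combining this with (11) and (14), we obtain

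$$\|\rho\|\le c\theta\nu,\qquad\|C^{1/2}\rho\|\le c\theta\nu^{1/2},\qquad\sum_{j\ge M}(C\rho)_j^2\le c\theta^2.\tag{15}$$

*(iv) The remainder.* Let $q=p-\rho$ and $z=K_{2N}^{-T}q=Cq+R^Tq$. By Lemma 1, $\|q\|\le c\nu\|z\|$ and $\|Cq\|\le c\|z\|$. Since $q_j=0$ for $j\le M$, we have $\langle y,z\rangle=\langle Bw,q\rangle=0$, and $(Cq)_j=0$ for $j<M$. Now $y=z+C\rho+R^T\rho$, so (13) and (15) give
$$\|z\|^2=-\langle C\rho,Cq\rangle-\langle C^{1/2}\rho,C^{1/2}R^Tq\rangle-\langle R^T\rho,z\rangle\le c\theta\|z\|.$$
Thus $\|y-C\rho\|\le c\theta$. By (13), (15) and Lemma 1(a),
$$\|G^Ny\|+\|(G^N)^Ty\|\le c\theta+cN^{-1/2}\|C^{1/2}\rho\|\le c\theta.$$
This proves (8), and (7) follows from (12). ◇

Lemma 4 gives $\eta_j^{-2}\le c\,\varepsilon^{-4}l_j^{16}$. Remark 1 then yields the following result.

**Corollary 2.** *For problem (3), every $\alpha\ge0$ and every $u_d$, Model D computes an $\varepsilon$-solution using at most*
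$$c\,\varepsilon^{-4}\log(1/\varepsilon)\log^{19}(M/\varepsilon)\ \text{ steps}\qquad\text{and}\qquad c\,M^2\varepsilon^{-4}\log^2(1/\varepsilon)\ \text{ sweeps}.$$

### 4.2 Lower Bounds for Accurate Solves

A *refinement scheme* starts from $v=0$ on a mesh $2^ih$, $i\ge0$, and ends on the mesh $h$. It never returns to a coarser mesh, and it transfers the control by a linear map at each refinement. As in [10], each mesh uses the values of the target at its own nodes. Solves are exact or are started from zero. The decisions to refine may follow any rule. (A different limitation of such one-way schemes, for the state equation itself, is proved in [5].)

If $u_d$ vanishes at the even nodes, then all the coarser problems have zero target. Every refinement scheme considered below then reaches the mesh $h$ with $v=0$. We shall construct hard targets of this kind.

In this subsection, $C$ is as in (3), and $B$ is either as in (3) or the identity. Put
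$$\Lambda=M^4/(1+\alpha).$$
If $\beta$ is the Tikhonov parameter for the unscaled control, then $\Lambda$ is of order $\min(h^{-4},1/\beta)$.

An *inexact descent step* uses matrices $K'$ and $K''$ in place of the state and adjoint solves. It minimizes $\|K'Bv-u_d\|^2+\alpha\|v\|^2$ along the direction $B^TK''(K'Bv-u_d)+\alpha v$. Its *error* is $\max(\|K'-K\|,\|K''-K\|)$. The step of [10, (58), (59)] has this form, with $K'=K''=K_N$.

**Theorem 2.** *There is an absolute constant $c_1$ such that the following statements hold whenever $\Lambda\ge c_1^6$ and $\varepsilon<1/128$.*

*(a) There is a target for which every refinement scheme made of inexact descent steps, with errors at most $M^{-c_1}$ on the mesh $h$, needs more than $\Lambda/c_1$ steps on that mesh to reach an $\varepsilon$-solution.*

*(b) There is a target for which every refinement scheme whose iterates lie in the span of the previously computed exact gradients needs more than $\Lambda^{1/6}/c_1$ gradients on the mesh $h$ to reach an $\varepsilon$-solution.*

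The proof uses two classical devices: the monotonicity of the variance along steepest descent, which goes back to Akaike [1], and Chebyshev alternation, as in Nemirovsky [7]. The constants $c$ in the proof do not depend on $c_1$.

**Proof.** Write $KBw_k=\sigma_ky_k$ for the singular value decomposition, with $\sigma_1\ge\sigma_2\ge\cdots$. Put $H=B^TK^2B+\alpha I$ and $\lambda_k=\sigma_k^2+\alpha$. For $1\le k\le M/2$,

$$c^{-1}(M/k)^2\le\sigma_k\le c(M/k)^2,\qquad\sigma_k/\sigma_{k+1}\le1+c/k.\tag{16}$$

For $B=I$, this follows from $1/\sigma_k=2\sin^2(k\pi/(4M))$. For (3), let $C_M$ be the leading $M\times M$ block of $C$. Its eigenvalues are $1/\tau_k=2\sin^2(k\pi/(2M+2))$. The matrix $KB-BC_M^{-1}$ has rank one, so $\tau_{k+1}\le\sigma_k\le\tau_{k-1}$, where we put $\tau_0=M^2$. This again gives (16).

Let $k_*$ be the largest index with $\sigma_k^2\ge64(1+\alpha)$, and mark the quantities with this index by a star. Since $\sigma_{M/2}\le1/(2\sin^2(\pi/8))<8$, we have $k_*<M/2$. By (16),

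$$\lambda_*\le c(1+\alpha),\qquad\lambda_1/\lambda_*\ge\Lambda/c,\qquad\sigma_k^2\ge\lambda_k/2\quad\text{for }k\le k_*.\tag{17}$$

*Targets that vanish on the coarser meshes.* Let $P$ be the orthogonal projection onto $Y=\operatorname{span}(y_1,\dots,y_*)$. Let $O$ be the map that sets the even components of a vector to zero. For $y\in Y$ we have $\|Cy\|\le\|y\|/8$. Each even component of $y$ equals the same component of $Cy$ plus the mean of its two odd neighbors. Hence $\|y-Oy\|\le\|y\|/8+\|Oy\|$, which forces $\|Oy\|\ge\|y\|/2$.

Thus $Z=PO|_Y$ satisfies $Z\succeq I/4$. For any $y\in Y$, the target $u_d=OZ^{-1}y$ vanishes at the even nodes and satisfies

$$Pu_d=y,\qquad\|u_d\|^2=\langle Z^{-1}y,y\rangle\le4\|y\|^2.\tag{18}$$

Below we write $g=Hv-B^TKu_d$, so that $f(v)-\min f=\langle H^{-1}g,g\rangle$. The initial value $g_0$ has components $\langle g_0,w_k\rangle=-\sigma_k\langle u_d,y_k\rangle$.

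*(a)* Apply (18) to $y=y_*+(\sigma_*/\sigma_1)y_1$. Then $\|u_d\|^2\le8$. The components of $g_0$ along $w_1$ and $w_*$ both equal $-\sigma_*$, and $\|g_0\|^2\le10\sigma_*^2$. Define
$$V(g)=\min_\lambda\|(H-\lambda)g\|/\|g\|.$$
For $c_1$ large, $V(g_0)\ge(\lambda_1-\lambda_*)/\sqrt{20}\ge\lambda_1/5$.

An exact step gives $g^+=g-tHg$, which is orthogonal to $g$ and has norm $tV(g)\|g\|$. For every $\lambda$ we have $\langle(H-\lambda)g^+,g\rangle=-\|g^+\|^2/t$. Also $\|Hg\|^2\le\lambda_1\langle Hg,g\rangle$. Therefore

$$V(g^+)\ge V(g),\qquad1/\lambda_1\le t\le\lambda_1/V(g)^2.\tag{19}$$

We claim that throughout the first $\Lambda/c_1$ inexact steps,

$$f(v)\le9,\qquad V(g)\ge\lambda_1/10,\qquad|\langle g,w_*\rangle|\ge\sigma_*/2.\tag{20}$$

At a point satisfying (20), an exact step does not increase $f$ and does not decrease $V$. By (17) and (19), it multiplies $\langle g,w_*\rangle$ by $1-t\lambda_*\ge1-c/\Lambda$.

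At such a point we also have $\|v\|\le12$, $\|g\|\ge4$ and $\|g^+\|\ge0.4$, while $I/4\preceq H\preceq2M^4I$. Consider the formulas for the step and for $V(g^+)$. All quantities in them are bounded by fixed powers of $M$, and all denominators are bounded below by absolute constants. Replacing $K$ by $K'$ and $K''$ therefore changes each of the three quantities in (20), after the step, by at most $M^{c-c_1}\le M^{-5}$.

There are at most $M^4$ steps, so these changes add up to at most $1/M$. For $c_1$ large we have $(1-c/\Lambda)^{\Lambda/c_1}\ge\frac34$, and (20) follows by induction. Consequently
$$f(v)-\min f\ge\frac{\sigma_*^2}{4\lambda_*}\ge\frac18\ge\frac{\|u_d\|^2}{64}.$$

*(b)* Let $m=\lfloor\Lambda^{1/6}/c_1\rfloor$ and $x_i=m^{-2}+\sin^2(i\pi/(2m))$ for $0\le i\le m$. Put $z_0=\lambda_*$, and let $z_{i+1}$ be the least eigenvalue of $H$ that is at least $z_ix_{i+1}/x_i$. As long as this threshold is at most $\lambda_m$, (16) shows that $z_{i+1}$ exceeds it by a factor of at most $1+c/m$. By induction, all the thresholds are at most
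$$\lambda_*(m^2+1)(1+c/m)^m\le cm^2(1+\alpha).$$
For $c_1$ large this is indeed at most $\lambda_m$, because $\lambda_m\ge M^4/(cm^4)$. So $z_0,\dots,z_m$ exist, and $z_i=\lambda_{k_i}$ with distinct indices $k_i\le k_*$.

Let $L_i$ be the Lagrange polynomials for the nodes $z_i$. Then $|L_i(0)|=\prod_{j\ne i}|1-z_i/z_j|^{-1}$. Since $z_j/z_i\ge x_j/x_i$ for $j>i$, this is at most the corresponding number for the nodes $x_i$. Those nodes are the alternation points of the Chebyshev polynomial of degree $m$ on $[x_0,x_m]$. Evaluating that polynomial at 0 gives
$$L:=\sum_i|L_i(0)|\le\cosh\big(m\operatorname{arccosh}(1+2m^{-2})\big)\le\cosh2<4.$$

Put $a_i=|L_i(0)|/L$, and apply (18) to the unit vector $y=\sum_i\sqrt{a_i}\,y_{k_i}$. After at most $m$ gradient evaluations, $g=\phi(H)g_0$ for a polynomial $\phi$ of degree at most $m$ with $\phi(0)=1$. By interpolation and the Cauchy–Schwarz inequality, $1\le L^2\sum_ia_i\phi(z_i)^2$. Hence, by (17),
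$$f(v)-\min f\ge\frac12\sum_ia_i\phi(z_i)^2\ge\frac1{32}\ge\frac{\|u_d\|^2}{128}.\qquad◇$$

**Remark 2.** The rule [10, (54)] takes $N^*(h)$ proportional to $h^{-2-\gamma}$, with $\gamma>0$. By Lemma 1(c), the resulting errors decrease faster than every power of $h$. Theorem 2(a) therefore gives the first row of the table in Section 1. It does not cover the smaller value $N^*(h)\approx0.1h^{-2}$ used in the experiments of [10]. ◇

The targets in Theorem 2 oscillate on the scale of the mesh. On a fixed mesh, even a constant target separates exact solves from truncated ones.

**Proposition 1.** *Let $C$ be as in (3), and let $B=I$, $\alpha=0$ and $u_d=(1,\dots,1)$. For $1\le i\le M^4/c$, the $i$-th iterate of exact steepest descent from zero on the mesh $h$ satisfies*
$$f(v)-\min f\ge c^{-1}i^{-1/4}\|u_d\|^2.$$

**Proof.** For odd $k\le M$,
$$\frac{\langle u_d,y_k\rangle^2}{\|u_d\|^2}=\frac{\cot^2(k\pi/(4M))}{M(2M-1)}\ge\frac1{ck^2}.$$
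The components with $k=1$ and $k=3$ give $V(g_0)\ge\lambda_1/c$. By (19), every step then has $t\le c/\lambda_1$. Since $\lambda_k\le c\lambda_1/k^4$, each residual component with $k\ge ci^{1/4}$ keeps at least half its size for $i$ steps. Summing the squares of these components gives the result. ◇

Take $h$ to be a small fixed multiple of $\varepsilon$. For this target, exact steepest descent needs $\Omega(\varepsilon^{-4})$ steps. By Corollary 1, Model D with $Q=2I$ needs $O(\log^7(1/\varepsilon))$.

### 4.3 A Lower Bound for All Choices of N

Finally, we show that the dependence on $M$ of the number of sweeps in Corollary 2 is optimal for the steps $A_N$, up to one logarithm.

**Theorem 3.** *Consider (3) with $\alpha=0$, and let $\varepsilon<1/128$. There is an absolute constant $c_2$ such that, for $M\ge c_2$, some target has the following property. Every refinement scheme made of steps $A_N$ needs more than $M^2/(c_2\log M)$ sweeps on the mesh $h$ to reach an $\varepsilon$-solution. The values of $N$ may be chosen adaptively and need not increase.*

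**Proof.** Let $u_d$ equal 1 at the odd nodes $j>3M/2$ and 0 elsewhere, so that $\|u_d\|^2=M/4$. The state $u_j=1-|j-M|/M$ is attainable, and it satisfies $\langle u,u_d\rangle=M/16$ and $\|u\|^2\le M$. Hence $\min f\le\frac{63}{64}\|u_d\|^2$.

Put $\gamma=20(\log M)/M$, which is at most $\frac14$ for large $M$, and let $z_j=e^{-\gamma j}$. The matrices $Q^{-1}=\sum_i(S/2)^i$ and $G=Q^{-1}S^T/2$ have nonnegative entries. Componentwise, $Sz\le e^\gamma z$ and $S^Tz\le e^{-\gamma}z$. Hence
$$Q^{-1}z\le3z,\qquad Gz\le\frac{z}{1-(e^\gamma-1)^2}\le e^{c\gamma^2}z.$$
For $N\le M^2/(c_2\log M)$ and $c_2$ large, (2) then gives $K_Nz\le M^3z$.

For a unit vector $w$ we have $|Bw|\le e^{\gamma M}z$ componentwise. Thus, for $j>3M/2$,
$$|(K_NBw)_j|\le M^3e^{-\gamma M/2}=M^{-7}.$$
It follows that $\|B^TK_N^Tu_d\|\le M^{-6}$. Since $\|K_N^{-1}\|\le c$, the minimizer $\hat v_N$ of $f_N$ has norm at most $cM^{-6}$.

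The scheme reaches the mesh $h$ with $v=0$. By Lemma 2, a step $A_N$ increases $\|v\|$ by at most $2\|\hat v_N\|$. The budget of sweeps allows fewer than $M^2$ steps, so $\|v\|\le cM^{-4}$ and $\|KBv\|\le cM^{-2}$. For large $M$ this gives $f(v)\ge\frac{127}{128}\|u_d\|^2$, so $v$ is not an $\varepsilon$-solution. ◇

## 5 Conclusion

For the two-point problem of [10], at fixed small relative accuracy and for the worst target, mesh refinement with accurate solves leaves steepest descent with $\Omega(h^{-4})$ steps. Doubling the number of sweeps from $N=1$ reduces this to a power of $\log(1/h)$. The least work attainable with the steps $A_N$ lies between the orders $h^{-2}/\log(1/h)$ and $h^{-2}$ sweeps, against at least $h^{-6}$ under the precision rule analyzed in [10].

These results are asymptotic and concern linear dynamics with quadratic cost. We have not optimized the powers of $\varepsilon$ or of the logarithms, and we report no numerical experiments. We have not verified Assumption 2 for control on a subdomain in higher dimensions, nor treated the boundary control problem with the Schwarz solver in [10].
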